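# Noise Variables in Contextual Bandits: The Value of Randomization and Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits are often run with many variables that have no bearing on which arm is best. We ask how much these variables cost, and whether the cost depends on how arms are assigned and observations are weighted. Consider a correctly specified linear model with two arms, one relevant variable and $m$ independent Gaussian noise variables. With the exploration parameter optimally tuned, we show that the worst-case regret is $\tilde\Theta(m\sqrt T)$ for LinUCB, $\tilde\Theta(m^{3/4}\sqrt T)$ for linear Thompson sampling, and $\tilde O(m^{1/2}\sqrt T)$ for Thompson sampling with clipped inverse propensity weights. The differences come from a selection bias that the bandit creates by acting on fitted noise. To overcome it, LinUCB must widen its standard errors by a factor $m^{1/2}$, whereas for Thompson sampling $m^{1/4}$ is necessary and sufficient, up to logarithms. The fourth-root guarantee extends to any number of arms and to several adversarially chosen relevant variables.

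## 1 Introduction

A contextual bandit assigns treatments on the basis of observed characteristics, and its designer rarely knows which characteristics matter. A web service or an online course may record hundreds of attributes per user, of which only a few affect the choice of treatment. In a randomized experiment, the remaining attributes merely add variance. In a bandit, their estimated coefficients influence later assignments, so that even pure noise can become a confounder.

Dimakopoulou, Zhou, Athey and Imbens [7] draw attention to this feedback and study noise and nuisance variables in simulations. They also propose balanced linear Thompson sampling (BLTS), which weights observations by clipped inverse propensity scores. Across 300 datasets, they find that BLTS outperforms linear Thompson sampling (LinTS), which outperforms LinUCB. As they point out, the regret bounds do not explain this ordering: they treat BLTS and LinTS alike, and they favor UCB over both.

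We connect these two parts of their work by asking what a noise variable costs each algorithm. All three algorithms explore by multiplying a standard error by a parameter $\alpha$. With two arms, one relevant variable and $m$ noise variables, the answer is as follows, up to logarithmic factors.

| Algorithm | Required $\alpha$ | Best-tuned worst-case regret |
|---|---|---|
| LinUCB | $m^{1/2}$ | $m\sqrt T$ |
| LinTS | $m^{1/4}$ | $m^{3/4}\sqrt T$ |
| BLTS | $1$ suffices | at most $m^{1/2}\sqrt T$ |

Noise variables alone therefore produce the observed ordering, with no model mis-specification. To our knowledge, this is the first class of linear bandit problems on which LinTS is shown to beat LinUCB by a polynomial factor in the worst case, whatever radius LinUCB uses. It also appears to be the first proof that inverse propensity weighting improves the order of regret over the best-tuned unweighted algorithm.

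The standard analyses of LinUCB [1] and LinTS [3, 4] take $\alpha$ of order $\sqrt d$ in dimension $d$, and give $\tilde O(m\sqrt T)$ here. Hamidi and Bayati [10] show that uninflated LinTS can have linear regret. Our lower bound borrows their outline of first accumulating a bias and then presenting a context that exposes it. Their construction uses designed action sets in many dimensions, whereas ours varies one scalar. Smaller values of $\alpha$ are known to suffice under further conditions [10], in particular when the action set is curved [2, 5]. Kim, Kim and Paik [12] and Kim [11] improve the upper bounds for Thompson sampling by changing the estimator through imputation or data augmentation. Other designs [6, 9] already attain a square-root dependence on the dimension, so our lower bounds concern the standard algorithms and are not minimax bounds.

The negative bias of adaptively collected sample means is studied in [13]. The idea that added noise limits selection bias, and the fourth-root trade-off that results, come from adaptive data analysis [8, 14]. We show that the randomization in Thompson sampling plays this role.

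## 2 Three Designs for Linear Contextual Bandits

There are $K$ arms and $T$ rounds. The context in round $t$ is $z_t=(x_t,g_t)\in\mathbb R^s\times\mathbb R^m$, with $s,m\ge1$. The learner chooses an arm $a_t$ and observes a reward $r_t$. Only $x_t$ matters for the choice of arm, but the algorithms are not told this. We write $|\cdot|$ for the Euclidean norm, $\|v\|_B=(v^\top Bv)^{1/2}$ and $L=\log T$.

### 2.1 Model Estimation

Each arm has its own weighted ridge regression. With sums over the earlier rounds in which arm $a$ was chosen, set
$$B_a=I+\sum\omega_iz_iz_i^\top,\qquad \hat\theta_a=B_a^{-1}\sum\omega_iz_ir_i,\qquad w_a=\|z_t\|_{B_a^{-1}}.$$

### 2.2 Treatment Assignment Rules

The first $Kn_0$ contexts form a warm start. They are assigned to the arms in rotation and receive weight one. Each later context goes to the arm with the largest index
$$z_t^\top\hat\theta_a+\alpha w_a\zeta_a,$$
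with ties broken uniformly. LinUCB takes $\zeta_a=1$, and LinTS draws fresh independent $\zeta_a\sim\mathcal N(0,1)$. Both use $\omega_t=1$. The tuning parameters $\alpha\ge0$ and $n_0\ge0$ may depend on $K,s,m,T$.

### 2.3 Balancing

BLTS assigns arms by the same rule as LinTS and uses $\omega_t=1/\max(\gamma,p_t)$. Here $p_t$ is the probability, given the past and $z_t$, of the arm that was chosen, and $\gamma\in(0,1]$ is a fixed threshold. The choice $\gamma=1$ gives LinTS.

Thus each weight is fixed at the time of assignment, as in the regret analysis of [7]. Their main text instead recomputes the weights from time-averaged propensities, a variant that we do not analyze.

## 3 The Effects of Noise Variables

### 3.1 A Synthetic Example

We first describe the mechanism informally. There are two arms and one relevant variable, and users arrive in three cohorts:
$$x_t=\begin{cases}0,&t\le n,\\ T^{-1/2},&n<t\le n+N,\\ 1,&t>n+N.\end{cases}\tag{1}$$
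Here $n=\lfloor T/10\rfloor$ and $N=\lfloor\delta n\rfloor$ for a small constant $\delta$.

During the first cohort, each arm fits a spurious slope $u_a$ on the noise variables, of length about $\sqrt{m/T}$. During the second, each arm tends to receive the contexts on which its own term $u_a^\top g_t$ is high. Suppose this term averages $\vartheta\sqrt{m/T}$ on those contexts. The rewards do not confirm the prediction, and the regression compensates by lowering the coefficient of $x_t$ by about $\vartheta\sqrt m$ standard errors. In the third cohort, the arm that is tried first repairs its estimate. The other arm is never tried unless $\alpha\gtrsim\vartheta\sqrt m$.

For LinUCB, the two bonuses nearly cancel in the second cohort, so $\vartheta\approx1$ and we need $\alpha\gtrsim m^{1/2}$. For LinTS, the random draws dilute the selection to $\vartheta\approx1/\alpha$, and the requirement becomes $\alpha\gtrsim m^{1/4}$. For BLTS, the weights undo the selection wherever they are not clipped.

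### 3.2 Theoretical Guarantees

**Assumption 1 (Linear Realizability).** The reward is $r_t=z_t^\top\theta_{a_t}+\epsilon_t$, where $\theta_a=(\beta_a,\nu)$, $|\beta_a|\le1$ and $|\nu|\le1$. The error $\epsilon_t\sim\mathcal N(0,1)$ is independent of everything that precedes it.

**Assumption 2 (Contexts).** The vector $x_t$ satisfies $|x_t|\le1$ and may depend arbitrarily on earlier rounds. The vector $g_t\sim\mathcal N(0,I_m)$ is independent of the earlier rounds and of $x_t$.

In the terminology of [7], the coordinates of $g_t$ are noise variables where $\nu$ vanishes and nuisance variables elsewhere.

**Definition 1.** The regret is $R(T)=\sum_{t\le T}(\max_ax_t^\top\beta_a-x_t^\top\beta_{a_t})$. The tuned regret of an algorithm is $\mathcal R=\inf_{\alpha,n_0}\sup\mathbb ER(T)$, where the supremum is over instances satisfying Assumptions 1 and 2.

**Theorem 1.** *Let $K=2$ and $s=1$, and fix $\gamma\le1/8$ for BLTS. For large $T$ and $\log^4T\le m\le T^{1/4}$,*
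$$\mathcal R_{\rm LinUCB}=\tilde\Theta(m\sqrt T),\qquad \mathcal R_{\rm LinTS}=\tilde\Theta(m^{3/4}\sqrt T),\qquad \mathcal R_{\rm BLTS}=\tilde O(m^{1/2}\sqrt T).$$

This follows from the next two results.

**Theorem 2.** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, for $T\ge3$, BLTS satisfies*
$$\mathbb ER(T)\le2\min(T,Kn_0)+C_\gamma\,\alpha L\sqrt{K(s+m)T}\tag{2}$$
*in each of the following cases.*

1. *$K,s,m$ are arbitrary, $n_0\ge m^{3/2}$ and $\alpha\ge C_\gamma L^2(\sqrt s+m^{1/4})$. This case includes LinTS.*
2. *$K=2$, $s=1$, $\gamma\le1/8$, $n_0\ge m^2$ and $\alpha\ge C_\gamma L^3$.*

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K=2$, $s=1$, $T\ge3$ and $C_0L\le m\le T^{1/4}$, and let $n_0$ be arbitrary.*

1. *For LinUCB with $\alpha\le c_0\sqrt m$, and for LinTS with $\alpha\le c_0(m/L)^{1/4}$, some instance has $\mathbb ER(T)\ge c_0T$.*
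2. *For either algorithm with $\alpha\ge C_0\sqrt L$, some instance has $\mathbb ER(T)\ge c_0\min(T,\alpha\sqrt{mT})$.*

*In these instances $\nu=0$ and the sequence $x_t$ is deterministic.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Remark 1.** For $s\le\sqrt m$, Theorem 2 gives LinTS regret $\tilde O(m^{3/4}\sqrt{KT})$, where the standard argument gives $\tilde O(m\sqrt{KT})$. Theorem 3 extends to $s>1$ by padding $x_t$ with zeros. Hence the first two rates in Theorem 1 hold for every $s\le\sqrt m$.

**Remark 2.** By Theorem 3, $O(\log T)$ noise variables suffice to give standard LinTS ($\alpha=1$) linear regret, even though its likelihood is correct. The same holds for LinUCB with $\alpha$ of order $\sqrt{\log T}$.

**Remark 3.** The proof of Theorem 2 shows that the propensities depend on $g_t$ only through a factor $1\pm\tilde O(1/\alpha+m^{-1/2})$. This bounds the imbalance of the noise variables within each arm. Under balancing, only observations near or below the clipping threshold contribute appreciably to the expected imbalance. With two arms and one relevant variable, such observations occur only when the treatment effect is much larger than the bias they can cause.

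## 4 Closing Remarks

Randomization serves two purposes in Thompson sampling. It gives an underestimated arm a chance to recover, and it weakens the selection that causes the underestimate. These two effects together give the fourth root. Balancing can remove the remaining bias, so it has value even in a correctly specified model.

Several questions remain. Our lower bounds use a population that changes over time, a ridge penalty of one and an $\alpha$ that is constant across rounds. We have not shown that they persist for i.i.d. $x_t$ or under other tuning schemes. The advantage of BLTS over LinTS is proved only for $K=2$ and $s=1$, and clipping may limit it in larger problems.

## Appendix A: Regret Bound Proofs

The positive constants $c,C$ depend only on $\gamma$ and may change from line to line. We assume that $K,m\le T$ and that $T$ exceeds a large constant, since otherwise Theorem 2 follows from $R(T)\le2T$. The *past* at round $t$ includes $x_t$, and $\mathbb E_g$ denotes expectation over $g_t$ given the past. The standard normal density and distribution function are $\varphi$ and $\Phi$.

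### A.1 Auxiliary Results

Let $n_a$ be the number of earlier pulls of arm $a$, and write
$$B_a=\begin{pmatrix}A_a&F_a\\F_a^\top&D_a\end{pmatrix},\qquad\Sigma_a=D_a-F_a^\top A_a^{-1}F_a,\qquad\hat\theta_a=(\hat\beta_a,\nu+u_a).$$
With $\xi_a=\sum\omega_ix_i\epsilon_i-\beta_a$ and $S_a=\sum\omega_ig_i\epsilon_i-\nu$, the normal equations are
$$A_a(\hat\beta_a-\beta_a)+F_au_a=\xi_a,\qquad F_a^\top(\hat\beta_a-\beta_a)+D_au_a=S_a.\tag{3}$$
By block inversion, $w_a\ge\|x_t\|_{A_a^{-1}}$, the map $g_t\mapsto w_a$ is $\lambda_{\min}(\Sigma_a)^{-1/2}$-Lipschitz, and
$$\bar w_a^2:=\mathbb E_gw_a^2=x_t^\top(B_a^{-1})_{11}x_t+\operatorname{tr}\Sigma_a^{-1}\ge m^2/\operatorname{tr}D_a.\tag{4}$$

**Lemma 1** ([1, Theorem 1]). *Let $Z_t$ be predictable vectors, let $e_t$ be adapted and conditionally centered $\sigma$-sub-Gaussian, and put $V_t=I+\sum_{i\le t}Z_iZ_i^\top$. With probability at least $1-\delta$, for all $t$,*
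$$\Big\|\sum_{i\le t}e_iZ_i\Big\|^2_{V_t^{-1}}\le\sigma^2\big(\log\det V_t+2\log(1/\delta)\big).$$

Apply this with $e_t=\sqrt{\omega_t}\epsilon_t$ and with $Z_t$ equal to $\sqrt{\omega_t}z_t$ or $\sqrt{\omega_t}x_t$ on the pulls of $a$. With probability $1-C/T$, all $|g_t|^2\le C(m+L)$, and for all arms and rounds,
$$\|\hat\theta_a-\theta_a\|_{B_a}\le C\sqrt{(s+m)L},\qquad\|\xi_a\|_{A_a^{-1}}\le C\sqrt{sL}.\tag{5}$$

The next lemma is the argument of [4], in the form that we need. Call a round *accurate* if there are numbers $y_a$, determined by the past and $z_t$, such that for every arm $|z_t^\top\hat\theta_a-y_a|\le\alpha w_a$ and the regret of choosing $a$ is at most $2(\max_by_b-y_a)$.

**Lemma 2.** *Let $\alpha\ge1$. If all rounds after the warm start are accurate with probability $1-C/T$, then (2) holds. This applies to each of the three algorithms.*

*Proof.* Condition on the past and $z_t$ in an accurate round. Put $\Delta_a=\max_by_b-y_a$ and $\alpha'=\alpha(1+4\sqrt L)$. Let $\bar a$ minimize $w_a$ among the arms with $\Delta_a\le\alpha'w_a$.

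Except with probability $2T^{-7}$, all $|\zeta_a|\le4\sqrt L$. Each index is then within $\alpha'w_a$ of $y_a$, so $\Delta_{a_t}\le\alpha'(2w_{\bar a}+w_{a_t})$. With probability at least $1/10$, this event holds and a maximizer of $y$ has $\zeta\ge1$. In that case the winning index is at least $\max_by_b$, so $\Delta_{a_t}\le\alpha'w_{a_t}$ and $w_{a_t}\ge w_{\bar a}$.

The regret of a round is at most 2, so its conditional expectation is at most $C\alpha'\,\mathbb E\min(1,w_{a_t})+C/T$. Each pull multiplies $\det B_{a_t}$ by $1+\omega_tw_{a_t}^2$. Hence, with $B_a$ at its final value,
$$\mathbb E\sum_t\min(1,w_{a_t})^2\le2\sum_a\mathbb E\log\det B_a\le CK(s+m)L.$$
The Cauchy–Schwarz inequality gives (2). ∎

The last lemma says that small changes to the draws change each propensity by a small factor, even when there are many arms.

**Lemma 3.** *Fix numbers $c_b$ and $\sigma_b>0$, and let the $\zeta_b$ be independent standard normals. Let $q_a(h)$ be the probability that $c_a+\sigma_a(\zeta_a+h)>c_b+\sigma_b(\zeta_b-h)$ for all $b\ne a$. For $0\le h\le L^{-3/2}$,*
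$$|q_a(\pm h)-q_a(0)|\le ChL^{3/2}q_a(0)+CT^{-6}.$$

*Proof.* Put $\psi=-\log\Phi$. The usual Mills ratio bounds give $-\psi'(t)\le C(1+t_+)\psi(t)$ for all real $t$. Thus $\psi(t)\le(1+Ch\sqrt L)\psi(t+h)$ for $t\le4\sqrt L$, while $\psi(t)\le T^{-8}$ for larger $t$.

Take any real numbers $t_b$. If $\sum_b\psi(t_b+h)>6L$, then $\prod_b\Phi(t_b+h)\le T^{-6}$. Otherwise $\sum_b[\psi(t_b)-\psi(t_b+h)]\le ChL^{3/2}+T^{-7}$. In both cases,
$$\prod_b\Phi(t_b+h)\le(1+ChL^{3/2})\prod_b\Phi(t_b)+CT^{-6}.$$
Applied conditionally on $\zeta_a$, this removes the shifts of the other arms. Removing the shift of $\zeta_a$ costs a factor $1+Ch\sqrt L$ and an additive $T^{-6}$, because $\varphi(y-h)/\varphi(y)\le e^{5h\sqrt L}$ for $y\le5\sqrt L$.

This bounds $q_a(h)$ in terms of $q_a(0)$. The same inequality with shifted $c_b$ bounds $q_a(0)$ in terms of $q_a(-h)$. Since $q_a$ is increasing, the lemma follows. ∎

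### A.2 Proof of Theorem 2

We choose a large constant $C_1$, and then a larger $C_\gamma$. If $s>m$ or $m<C_1L^5$, then $\alpha$ exceeds the first bound in (5), and Lemma 2 applies with $y_a=z_t^\top\theta_a$. We may therefore assume $s\le m$ and $m\ge C_1L^5$. In both cases of the theorem we then have $\alpha\ge C_\gamma L^3$.

*Step 1: The propensities depend weakly on the noise variables.* Call the state at the start of a round *regular* if every arm satisfies
$$\Sigma_a\succeq n_aI/8,\qquad\operatorname{tr}D_a\le3mn_a/\gamma,$$
and the first bound in (5). In a regular state, by (4) and the inequality $\|u_a\|_{\Sigma_a}\le\|\hat\theta_a-\theta_a\|_{B_a}$,
$$|u_a|\le C\sqrt{mL/n_a},\qquad\bar w_a\ge c\sqrt{m/n_a}.\tag{6}$$
Gaussian concentration gives a set $\mathcal G_t$, determined by the past and of Gaussian measure at least $1-T^{-6}$, on which every arm satisfies
$$|u_a^\top g|\le CL\bar w_a,\qquad|w_a-\bar w_a|\le C\sqrt{L/m}\,\bar w_a.\tag{7}$$
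If $g\in\mathcal G_t$ and all $|\zeta_a|\le4\sqrt L$, the index of arm $a$ equals
$$g^\top\nu+x_t^\top\hat\beta_a+\alpha\bar w_a(\zeta_a+h_a),\qquad|h_a|\le h:=CL(\alpha^{-1}+m^{-1/2}).$$

Let $p_a(g)$ be the propensity of arm $a$. Let $q_a$ be its winning probability when every $h_b$ is replaced by zero, which does not depend on $g$. On $\mathcal G_t$, the value $p_a(g)$ lies between $q_a(-h)$ and $q_a(h)$, up to $CT^{-6}$. By Lemma 3, whenever $q_a\ge T^{-3}$,
$$|p_a(g)/q_a-1|\le\chi:=CL^{5/2}(\alpha^{-1}+m^{-1/2})\qquad(g\in\mathcal G_t).\tag{8}$$
Our choice of constants makes $\chi$ as small as we wish. Lemma 3 also shows that, from a regular state, the probability that $g_t\notin\mathcal G_t$ or $q_{a_t}<T^{-3}$ is at most $CT^{-2}$.

*Step 2: The noise variables are nearly balanced.* Let $\tau$ be the first round after the warm start in which the state is not regular, or $g_t\notin\mathcal G_t$, or $q_{a_t}<T^{-3}$. Let $\mathcal H_t$ be generated by the past, $a_t$ and the indicator of $\{t<\tau\}$.

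For $Kn_0<t<\tau$, the law of $g_t$ given $\mathcal H_t$ has density proportional to $p_{a_t}\mathbf 1_{\mathcal G_t}$ with respect to the Gaussian law. By (8), this density lies between $\frac34\mathbf 1_{\mathcal G_t}$ and $2$. Thus $g_t$ and $\omega_tg_t$ have conditional sub-Gaussian norm at most $C$, and $\mathbb E[g_tg_t^\top\mid\mathcal H_t]\succeq I/2$.

With $f(p)=\min(1,p/\gamma)$, we have
$$\mu_t:=\mathbb E[\omega_tg_t\mid\mathcal H_t]=\frac{\mathbb E_g[(f(p_{a_t})\mathbf 1_{\mathcal G_t}-f(q_{a_t}))\,g]}{\mathbb E_g[p_{a_t}\mathbf 1_{\mathcal G_t}]}.$$
For any scalar function $k$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_g[k(g)g]|\le(\mathbb E_gk^2)^{1/2}.\tag{9}$$
Call a pull *clipped* if $q_{a_t}<2\gamma$. For an unclipped pull, $f(p_{a_t})=f(q_{a_t})=1$ on $\mathcal G_t$. Consequently,
$$|\mu_t|\le C\chi\ \text{ always},\qquad|\mu_t|\le CT^{-3}\ \text{ for an unclipped pull}.\tag{10}$$
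In the warm start, $g_t$ is conditionally Gaussian and $\mu_t=0$. We count those pulls as unclipped.

*Step 3: The state stays regular.* Write $F_a=M_a+\sum x_i\mu_i^\top$, where $M_a=\sum x_i(\omega_ig_i-\mu_i)^\top$. We claim that with probability $1-C/T$, at the start of every round $Kn_0<t\le\min(\tau,T)$,
$$D_a\succeq n_aI/4,\qquad\|A_a^{-1/2}M_a\|_{\rm op}\le C\sqrt{mL}.\tag{11}$$

For the first bound, fix a unit vector $v$. Sum the conditionally centered values of $(v^\top g_i)^2$ over the first $k$ pulls of $a$ before $\tau$. By the martingale Bernstein inequality, this sum exceeds $k/8$ in absolute value with probability at most $2e^{-ck}$. A union bound over arms, over $k\ge n_0\ge m^{3/2}$ and over a $1/4$-net of size $9^m$ proves the claim.

For the second bound, apply Lemma 1 with $Z_i=x_i$ and $e_i=v^\top(\omega_ig_i-\mu_i)$ on the pulls of $a$ before $\tau$. Take $\delta=5^{-m}T^{-2}$ and let $v$ range over a $1/2$-net. Then use $A_a\succeq I+\sum x_ix_i^\top$ and $s\le m$.

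The last matrix inequality also gives $\|A_a^{-1/2}\sum x_i\mu_i^\top\|_{\rm op}\le(\sum|\mu_i|^2)^{1/2}$ for sums over any subset of the pulls of $a$. Therefore
$$\|A_a^{-1/2}F_a\|_{\rm op}\le C\sqrt{mL}+C\chi\sqrt{n_a}.\tag{12}$$
Since $n_a\ge\sqrt{C_1}\,mL$ and $\chi$ is small, (11) and (12) imply $\Sigma_a\succeq n_aI/8$.

With probability $1-C/T$, we also have (5) and $|g_t|^2\le2m$ for all $t$, which give the other two regularity conditions. On these events, $\tau$ cannot be caused by an irregular state. By Step 1, with probability $1-C/T$ these events hold and $\tau>T$. We work on this event from now on.

*Step 4: The first case.* By (3), (5), (6) and (12),
$$\|\hat\beta_a-\beta_a\|_{A_a}\le C\Big(\sqrt{sL}+\frac{mL}{\sqrt{n_0}}+\frac{L^3\sqrt m}{\alpha}+L^3\Big)\le CL^2(\sqrt s+m^{1/4})\le\frac\alpha2.$$
By (7), $|u_a^\top g_t|\le CLw_a\le\alpha w_a/2$. Every round after the warm start is therefore accurate with $y_a=z_t^\top\theta_a$, and Lemma 2 applies.

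*Step 5: The second case.* Now $s=1$ and $n_0\ge m^2$. Repeating Step 4 with the clipped pulls kept separate gives, for a constant $C_2$,
$$|\hat\beta_a-\beta_a|\le\frac{C_2L}{\sqrt{A_a}}+C\sqrt{\frac{mL}{n_a}}\cdot\frac1{A_a}\sum_{\text{clipped}}|x_i|.\tag{13}$$
Let $\Delta=|\beta_1-\beta_2|$. We show by induction on the round that the last term is at most $\Delta/4$ for both arms. It vanishes at the end of the warm start.

Suppose the claim holds at round $i$, and the pull in that round is clipped. Then $q_{a_i}<1/4<\Phi(-2/3)$, so at that round
$$\tfrac23\alpha\max_b\bar w_b\le|x_i(\hat\beta_1-\hat\beta_2)|\le\tfrac32|x_i|\Delta+2C_2L\max_b\bar w_b.$$
By (6), $|x_i|\Delta\ge c\alpha\sqrt{m/n_a}$, and this remains true as $n_a$ grows. Thus every clipped pull so far satisfies $|x_i|\le Cx_i^2\Delta\sqrt{n_a/m}/\alpha$. Since $\sum x_i^2\le A_a$, the last term of (13) is at most $C\sqrt L\,\Delta/\alpha\le\Delta/4$. This completes the induction.

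Let $\tilde\beta_a$ be the point of $[\beta_a-\Delta/4,\beta_a+\Delta/4]$ nearest to $\hat\beta_a$, and put $y_a=x_t\tilde\beta_a+g_t^\top\nu$. These numbers order the arms correctly and retain at least half of the true gap. By (7) and (13), $|z_t^\top\hat\theta_a-y_a|\le CLw_a\le\alpha w_a$. Lemma 2 completes the proof. ∎

## Appendix B: Lower Bound Proofs

Here $K=2$, $s=1$, $\nu=0$ and all weights equal one. Constants are absolute, and $c_0,C_0$ are chosen last, so that $m$ and $T$ are as large as we need. We omit the rounding of fractions of $n=\lfloor T/10\rfloor$.

If $2n_0>n/8$, the warm start alone costs $cT$ on the instance $x_t\equiv1$, $(\beta_1,\beta_2)=(1,0)$. We therefore assume $2n_0\le n/8$. All the instances below have $x_t=0$ for $t\le n$. Put
$$\rho=\sqrt{m/T},\qquad d=u_1-u_2,\qquad v_t=\mathbb E[g_t\mathbf 1\{a_t=1\}\mid\text{past}].$$

### B.1 Auxiliary Results

The following statements hold together on an event $\mathcal E$ of probability at least $0.98$.

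- **(a)** For every interval $J$ of length at least $T^{3/4}$, $\sum_Jg_tg_t^\top\preceq2|J|I$.
- **(b)** If $t\ge n/10$, $\kappa\ge4T^{-1/8}$ and $J\subset[1,t]$ has at least $\kappa t$ elements, then $\sum_Jg_ig_i^\top\succeq\kappa^3tI/32$.
- **(c)** Every set $J$ of $k$ rounds has $|\sum_Jg_t|\le\sqrt k(\sqrt m+3\sqrt{kL})$. In particular $|g_t|^2\le2m$. Also, at all times $|\epsilon_t|,|\zeta_a|\le2\sqrt L$ and $|\xi_a|\le C\sqrt{LA_a}$.
- **(d)** On every interval, the number of pulls of an arm is within $2\sqrt{TL}$ of the sum of its probabilities given the past.
- **(e)** At all times, $\|D_a-n_aI\|_F\le3T$.
- **(f)** On each of the windows $J=(0,T]$ and $J=(n,n+N]$, all partial sums of $\mathbf 1\{a_t=a\}g_t\epsilon_t$, and of the conditionally centered $\mathbf 1\{a_t=a\}g_t$, have norm at most $C\sqrt{m|J|}$.

Statements (a) and (c) follow from Gaussian concentration, union bounds and (5). Statement (d) is Azuma's inequality, and (f) is Doob's maximal inequality. For (b), slabs have VC dimension $O(m)$, so uniformly over unit vectors $v$ at most $\kappa t/2$ of the first $t$ rounds have $|v^\top g_i|\le\kappa/4$. For (e), the conditional mean of $\mathbf 1\{a_t=a\}(g_tg_t^\top-I)$ has Frobenius norm at most $\sqrt2$, because $\operatorname{Var}(g^\top Mg)\le2\|M\|_F^2$. The martingale part has second moment at most $2m^2T=o(T^2)$, so Doob's inequality applies again.

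### B.2 Proof of Theorem 3

We work on $\mathcal E$. Conditional probabilities given the past refer to a fresh draw of $g_t$ and $\zeta$.

*Step 1: Both arms receive data.* Suppose arm $a$ has fewer than $\kappa n$ pulls by round $n/4$, where $\kappa\le1/40$ is a small constant. In each round of $(n/8,n/4]$, the other arm $b$ has $D_b\succeq cTI$ by (b), with $c$ independent of $\kappa$. Also $\operatorname{tr}D_a\le3\kappa mn$.

With conditional probability at least $1/2$, we have $g^\top D_ag\le12\kappa mn$ and $m/2\le|g|^2\le2m$. For small $\kappa$, this gives
$$w_a^2\ge\frac{|g|^4}{g^\top D_ag}\ge\frac m{48\kappa n}>\frac{2m}{cT}\ge w_b^2.$$
Since $x_t=0$, the widths are even in $g$ and the predictions are odd. So LinUCB chooses $a$ with probability at least $1/4$. LinTS chooses it with probability $1/2$, by the symmetry $(g,\zeta)\mapsto(-g,-\zeta)$. Either case contradicts (d).

By (b), it follows that $B_a\succeq\operatorname{diag}(1,cTI)$ after round $n/4$. From then on,
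$$n_a\ge cT,\qquad\Sigma_a\succeq cTI,\qquad|F_a|^2\le2TA_a,\qquad|u_a|\le C\rho.\tag{14}$$
The third bound follows from (a). The fourth follows from $\Sigma_au_a=S_a-F_a^\top\xi_a/A_a$, together with (c) and (f).

By (e) and (14), $\|\Sigma_a-n_aI\|_F\le5T$. Summing over eigenvalues gives $|\operatorname{tr}\Sigma_a^{-1}-m/n_a|\le C\sqrt m/T$. Moreover, $(B_a^{-1})_{11}=A_a^{-1}+A_a^{-2}F_a\Sigma_a^{-1}F_a^\top\le C/A_a$. Equation (4) and the Gaussian Poincaré inequality now yield
$$-\frac C{\sqrt T}\le\bar w_a-\sqrt{\frac m{n_a}}\le\frac C{\sqrt T}+\frac{C|x_t|}{\sqrt{A_a}},\qquad\mathbb E_g(w_a-\bar w_a)^2\le\frac CT.\tag{15}$$

*Step 2: A large $\alpha$ explores too much.* To prove part 2, take $x_t=1$ for $t>n$ and $(\beta_1,\beta_2)=(\Delta,0)$, where $\Delta=\min(1,\alpha\rho/10)$. For $t>n$, equation (3) with (c) and (14) gives
$$|\hat\beta_a-\beta_a|\le C\sqrt{L/A_a}+C\big(\sqrt{m/A_a}+\sqrt L\big)\rho\le C\sqrt L\,\bar w_a.$$
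Here we used $\rho\sqrt m\le1$ and $\bar w_a\ge\max(A_a^{-1/2},c\rho)$.

Suppose arm 2 is pulled fewer than $T/100$ times after round $n$. For $t>3T/4$ we then have $n_1\ge5n_2$ and $A_1\ge T/2$. By (15), $\bar w_1\le\bar w_2/2$ and $\bar w_2\ge\rho$. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$w_1\le0.6\bar w_2,\qquad w_2\ge0.9\bar w_2,\qquad|d^\top g_t|\le C\rho.$$
Independently, $\zeta_1\le1\le\zeta_2$ with probability at least $0.13$. When all of this occurs, the index of arm 2 exceeds that of arm 1 by at least $(0.3\alpha-C\sqrt L)\bar w_2-\Delta>0$.

By (d), arm 2 is then pulled at least $0.016T-o(T)$ times in these rounds, a contradiction. Hence $R(T)\ge\Delta T/100$ on $\mathcal E$, which proves part 2.

For part 1, use the sequence (1), and suppose for now that $\beta_1=\beta_2=0$. Define
$$(\vartheta,\ell)=\begin{cases}(1,\ 2\alpha+4\sqrt L)&\text{for LinUCB},\\ \big(1/(1+\alpha),\ 4(1+\alpha)\sqrt L\big)&\text{for LinTS}.\end{cases}$$
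The hypotheses make $\vartheta\sqrt m/\ell$ as large as we wish.

*Step 3: The two arms fit different noise slopes.* We show that $|d|\ge c\rho$ after round $n$, except with probability $o(1)$. Let $n'=(1-\delta')n$ for a small constant $\delta'$, and use primes for the state after round $n'$. In the first cohort $u_a=D_a^{-1}S_a$. By (a) and (14),
$$d=Y_n+O(\delta'\rho),\qquad Y_t=d'+\sum_{n'<i\le t}\epsilon_iy_i,\qquad y_i=\pm(D'_{a_i})^{-1}g_i,$$
where the sign is positive for arm 1. Expanding the square gives
$$|Y_n|^2=|d'|^2+\sum\epsilon_i^2|y_i|^2+2\sum\epsilon_iy_i^\top Y_{i-1}.$$

Condition on any state at $n'$ with $cTI\preceq D'_a\preceq3TI$ and $|d'|\le C\rho$, as holds on $\mathcal E$. The first sum is at least $(3T)^{-2}\sum\epsilon_i^2|g_i|^2$, which exceeds $c\delta'\rho^2$ with probability $1-o(1)$. The second sum is a martingale. We have $\mathbb E(y_i^\top Y_{i-1})^2\le CT^{-2}\mathbb E|Y_{i-1}|^2\le C\rho^2/T^2$, so its second moment is at most $C\rho^2/T=C\rho^4/m$.

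Thus $|d|\ge(c\sqrt{\delta'}-C\delta')\rho$, except with probability $o(1)$. A small enough $\delta'$ gives the claim, which we add to $\mathcal E$.

*Step 4: The second cohort is selected on noise.* Put $\eta=T^{-1/2}$, and let $G_a$ be the sum of $g_t$ over the pulls of $a$ in the second cohort. During this cohort $A_a\in[1,2]$, $F_a=\eta G_a^\top$ and $|G_a|\le\sqrt2N$. By (3), $\eta|\hat\beta_a|\le C\rho$.

With a superscript $0$ for the state after round $n$, (3) also gives
$$D_a(u_a-u_a^0)=(S_a-S_a^0)-(D_a-D_a^0)u_a^0-\eta\hat\beta_aG_a.$$
By (a), (f) and (14), $|u_a-u_a^0|\le C\sqrt\delta\rho$, with $C$ independent of $\delta$. Fix $\delta$ small. Writing $d^*$ for the value of $d$ at the end of the cohort, we have throughout the cohort
$$c\rho\le|d|\le C\rho,\qquad d^\top d^*\ge c\rho^2.\tag{16}$$

Next we show that the two bonuses of LinUCB nearly cancel. Consider a round in $(n/4,n+N]$ with $\alpha(n_2-n_1)\ge C_3T$, for a large constant $C_3$. By (15) and $\alpha\le\sqrt m$, we have $\alpha(\bar w_1-\bar w_2)\ge(cC_3-C)\rho$. The rest of the difference between the indices has conditional root mean square at most $C\rho$. So arm 1 is chosen with probability at least $0.9$, and $n_2-n_1$ has drift at most $-0.8$.

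At round $n/4$ we have $n_2-n_1\le n/4$. By (d), this difference falls below the threshold before round $n$, and afterwards exceeds it by at most $1+4\sqrt{TL}$. The same holds with the arms exchanged. Hence, during the second cohort, $\alpha|n_1-n_2|\le CT$, and by (15),
$$\alpha|\bar w_1-\bar w_2|\le C\rho\qquad\text{for LinUCB}.\tag{17}$$

Let $p(g)$ be the propensity of arm 1, and let $\tilde p(g)$ be its value when each $w_a$ is replaced by $\bar w_a$. Then $\tilde p(g)=\mathbb P(b+d^\top g+\sigma\zeta>0)$ for almost every $g$, where $\zeta$ is standard normal and

- for LinUCB, $b=\eta(\hat\beta_1-\hat\beta_2)+\alpha(\bar w_1-\bar w_2)$ and $\sigma=0$;
- for LinTS, $b=\eta(\hat\beta_1-\hat\beta_2)$ and $\sigma=\alpha(\bar w_1^2+\bar w_2^2)^{1/2}$.

Put $\sigma_*^2=|d|^2+\sigma^2$. In both cases $|b|\le C\rho$ and $c\rho\le\sigma_*\le C\rho/\vartheta$. Gaussian integration by parts and (16) give
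$$\mathbb E_g[\tilde p(g)g]=\frac d{\sigma_*}\varphi(b/\sigma_*),\qquad\mathbb E_g[\tilde p(g)g]^\top d^*\ge c\vartheta\rho.$$

It remains to compare $p$ with $\tilde p$. For LinTS, the bound $|\Phi(y/\sigma')-\Phi(y/\sigma)|\le C|\sigma'/\sigma-1|$ and (15) give $\mathbb E_g(p-\tilde p)^2\le C/m$. (If $\alpha=0$, then $p=\tilde p$.) For LinUCB, the two differ only if $|b+d^\top g|\le\alpha\sum_a|w_a-\bar w_a|$. For any $y>0$, splitting at the level $y\rho$ bounds the probability of this by $Cy+C\alpha^2/(my^2)$. Thus $\mathbb E_g(p-\tilde p)^2\le C(\alpha^2/m)^{1/3}$.

In both cases the root mean square error is an arbitrarily small multiple of $\vartheta$. By (9),
$$v_t^\top d^*\ge c\vartheta\rho\qquad(n<t\le n+N).\tag{18}$$

*Step 5: Selection biases the relevant coefficient.* At the end of the second cohort, (f) gives $G_1=\sum v_t+O(\sqrt{mT})$ and $G_2=-\sum v_t+O(\sqrt{mT})$. By (3), (c) and (18),
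$$A_1\hat\beta_1+A_2\hat\beta_2=\xi_1+\xi_2-\eta\sum_aG_a^\top u_a\le C\sqrt L-c\vartheta\sqrt m.$$
Since $A_a\in[1,2]$ and $\vartheta\sqrt m/\ell$ is large, $\min_a\hat\beta_a<-20\ell$.

*Step 6: One arm is never tried again.* In the third cohort, $w_a\le1+C\rho\le2$ and $|u_a^\top g_t|\le Cm/\sqrt T\le1$. So each index is within $\ell$ of $\hat\beta_a$.

Let $a$ be the first arm pulled in this cohort, and write $-H$ for the other arm's coefficient at that time. Then $\hat\beta_a\ge-H-2\ell$, and Step 5 implies $H>18\ell$. A pull of $a$ makes the recursive least squares update
$$\hat\beta_a\leftarrow(1-k_t)\hat\beta_a+k_t(\epsilon_t-u_a^\top g_t),\qquad k_t=\frac{(B_a^{-1}z_t)_1}{1+w_a^2}.$$

Let $V=(B_a^{-1})_{11}\ge1/A_a$. During the first $m$ pulls of $a$ in this cohort, $V\ge1/(m+1)$, while $\|(0,g_t)\|_{B_a^{-1}}^2\le Cm/T=o(V)$. Hence $k_t=(1+o(1))V/(1+V)$, which lies in $[0,1]$ because $V\le1$. At the first pull, $V\ge1/2$ and so $k_t\ge1/4$. Since $\epsilon_t-u_a^\top g_t\ge-\ell$, after each of these pulls
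$$\hat\beta_a\ge-\tfrac34(H+2\ell)-\ell>-H+2\ell.$$
After $m$ pulls we have $A_a\ge m$, and (3) and (14) give $|\hat\beta_a|\le C\le\ell$. The inequality therefore persists, and the other arm is never pulled in the third cohort.

*Step 7: The excluded arm can be the better one.* Let $\mathbb P_0$ be the law under $\beta_1=\beta_2=0$. We have shown that some arm is excluded from the third cohort with probability at least $0.8$. So for a fixed arm $a$, the event $E$ that $a$ is excluded has $\mathbb P_0(E)\ge0.4$.

Let $\mathbb P_1$ be the law when $\beta_a$ is changed to $1$. On $E$, the likelihood ratio is
$$\Lambda=\exp\sum_{n<t\le n+N,\ a_t=a}(\eta r_t-\eta^2/2).$$
The Gaussian exponential martingale gives $\mathbb E_0\Lambda^{-1}\le e^{N\eta^2}\le e$. By the Cauchy–Schwarz inequality,
$$\mathbb P_1(E)=\mathbb E_0[\Lambda\mathbf 1_E]\ge\mathbb P_0(E)^2/\mathbb E_0\Lambda^{-1}\ge1/20.$$
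On $E$, the regret under $\mathbb P_1$ is at least $0.8T$. This proves part 1. ∎

### B.3 Proof of Theorem 1

For $m\ge L^4$ and large $T$, the two parts of Theorem 3 cover every $\alpha\ge0$. They give
$$\mathcal R_{\rm LinUCB}\ge cm\sqrt T,\qquad\mathcal R_{\rm LinTS}\ge cL^{-1/4}m^{3/4}\sqrt T.$$
For LinUCB, (5) and Lemma 2 with $\alpha=C\sqrt{mL}$ and $n_0=0$ give the standard upper bound $CL^{3/2}m\sqrt T$. For the other two algorithms, take the smallest $\alpha$ and $n_0$ allowed by Theorem 2. Since $m^2\le\sqrt T$,
$$\mathcal R_{\rm LinTS}\le CL^3m^{3/4}\sqrt T,\qquad\mathcal R_{\rm BLTS}=O_\gamma\big(L^4\sqrt{mT}\big).\qquad∎$$
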